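\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\Kmn}{\mathcal K^{\mathrm{mn}}}
\newcommand{\Kmsn}{\mathcal K^{\mathrm{msn}}}

\begin{document}

\begin{frontmatter}

\title{Attainable Kendall's tau matrices for normal location-scale and skew-normal scale mixture copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Elliptical copulas cover the interior of the set of all $d\times d$ Kendall's tau matrices only when $d\le3$. We ask whether skewness removes this limitation. With all parameters free, including the mixing distribution, we prove that normal location-scale mixture copulas cover this interior if and only if $d\le4$, and skew-normal scale mixture copulas if and only if $d\le3$. In dimension four, generalized hyperbolic skew-$t$ copulas suffice provided the degrees of freedom may be arbitrarily small, whereas normal inverse Gaussian and hyperbolic copulas do not. In high dimensions, the volume attained by normal location-scale mixture copulas exceeds the elliptical volume by a factor at least exponential in $d$, but for neither class does this factor exceed $\exp\{O(d\log^3d)\}$.
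\end{abstract}

\end{frontmatter}

\section{Introduction}

A dependence model for several variables is often specified through its pairwise rank correlations. If $X$ is a $d$-dimensional random vector with continuous marginals and $X^\star$ is an independent copy, the pairwise values of Kendall's tau form the \emph{Kendall matrix}
\[
T=[\tau_{ij}]=\EE\,\sgn(X-X^\star)\sgn(X-X^\star)^\top ,
\]
which depends only on the copula of $X$. A family of copulas can be calibrated to a given Kendall matrix only if that matrix is \emph{attainable}, that is, produced by some member of the family.

For unrestricted copulas, attainability is well understood. Answering a question in \cite{HK}, McNeil, Ne\v{s}lehov\'a and Smith \cite{MNS} showed that the set of all Kendall matrices is the \emph{cut polytope}
\[
\mathcal T_d=\operatorname{conv}\{ss^\top:s\in\{-1,1\}^d\}.
\]
If $X$ has a density, then $X-X^\star$ falls in every orthant with positive probability, so $T$ lies in the interior $\inter\mathcal T_d$.

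Elliptical copulas satisfy $\tau_{ij}=(2/\pi)\arcsin\rho_{ij}$, where $\rho_{ij}$ is the pseudo-correlation \cite{LMS}. Their Kendall matrices therefore form the closure of
\[
\mathcal G_d=\{(2/\pi)\arcsin\mathrm P:\mathrm P\in\mathcal E_d\},
\]
where $\mathcal E_d$ is the set of positive definite correlation matrices. It is known that $\mathcal G_d=\inter\mathcal T_d$ exactly when $d\le3$; see \cite{MNS} and \cite[Section~3]{Hansen}. For example, four variables can have a common Kendall's tau of $-1/3$, but an elliptical copula cannot go below $(2/\pi)\arcsin(-1/3)\approx-0.216$. The shortfall grows quickly with the dimension. Sharpening bounds of \cite{ADD}, Hansen \cite[Theorems~1 and~6]{Hansen} recently proved that, with $D=d(d-1)/2$,
\begin{equation}\label{eq:hansen}
\frac{\vol\mathcal G_d}{\vol\mathcal E_d}=\Big(\frac2\pi\Big)^De^{d/4}\{1+o(1)\},
\qquad
\frac{\vol\mathcal T_d}{\vol\mathcal E_d}\to1
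\qquad(d\to\infty).
\end{equation}

Two standard ways of leaving the elliptical class are \emph{normal location-scale mixtures}, which include the generalized hyperbolic (GH) skew-$t$ distribution \cite{DM}, and \emph{skew-normal scale mixtures}, which include the skew-$t$ distribution of \cite{AC}. Lu \cite{Lu} obtained the bivariate rank correlations of both classes, extending the skew-normal formulas of \cite{HV}. A main finding of \cite{Lu} is that fixed nonzero skewness, with nondegenerate mixing, shortens the range of Kendall's tau in the first class, while the second class keeps the full range.

For two variables skewness cannot add any value of Kendall's tau, since the Gaussian copula already attains them all. From four variables on there is room for a gain. In this paper we ask whether skewness, treated as a free parameter, supplies the Kendall matrices that elliptical copulas miss. We are not aware of earlier work on this question.

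For normal location-scale mixtures, the gain is exactly one dimension. Every matrix in $\inter\mathcal T_4$, and hence the Kendall matrix of every four-dimensional density, is attained by a GH skew-$t$ copula with sufficiently few degrees of freedom. More generally, when the logarithm of the mixing variable has a log-concave density, a family of mixing distributions covers $\inter\mathcal T_4$ if and only if the variance of this logarithm is unbounded over the family. In dimension five, by contrast, an explicit Kendall matrix cannot even be approximated, whatever the mixing distribution.

Skew-normal scale mixtures gain no dimension. They attain some non-elliptical matrices, but they miss an open subset of $\mathcal T_4$. Thus the class that is the more restricted in the bivariate comparison of \cite{Lu} is the more flexible one for four variables.

We also measure the gain in high dimensions. Normal location-scale mixtures attain at least a constant times $1.05^d\vol\mathcal G_d$, while neither class attains more than $\exp\{O(d\log^3d)\}\vol\mathcal G_d$. The factor $(2/\pi)^D$ in \eqref{eq:hansen} therefore persists under both kinds of skewness, even when the mixing distribution is arbitrary.

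Section~\ref{sec:classes} puts the Kendall matrices of the two classes in a common form. Sections~\ref{sec:mn} and~\ref{sec:msn} give the attainability results for each class, and Section~\ref{sec:vol} treats volumes. Section~\ref{sec:conc} concludes, and all proofs are collected in Section~\ref{sec:proofs}.

We use the following notation. Symmetric matrices with unit diagonal are identified with points of $\RR^D$, and interior, closure and volume refer to this space. The functions $\sgn$, $\sin$ and $\arcsin$ act entrywise. The \emph{pattern} of a vector $x$ without zero coordinates is the pair $\pm\sgn x$, and $\mathbf 1$ is the vector of ones. We write $\phi$ and $\Phi$ for the standard normal pdf and cdf, $\phi_d(\cdot\,;\mathrm P)$ for the pdf of $\mathrm N(0,\mathrm P)$, and $\phi_2(x,y;\rho)$ in the bivariate case. A star marks an independent copy.

\section{Kendall matrices of the two copula classes}\label{sec:classes}

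Let $\mathrm P=[\rho_{ij}]\in\mathcal E_d$, let $\alpha,\beta\in\RR^d$, and let $W$ have distribution $F$ on $(0,\infty)$. Following \cite{Lu}, we write $C_{\mathrm{mn}}(\mathrm P,\beta,F)$ for the copula of the normal location-scale mixture
\begin{equation}\label{eq:mn}
X=W\beta+\sqrt W Z,
\end{equation}
where $Z\sim\mathrm N(0,\mathrm P)$ is independent of $W$. The skew-normal scale mixture copula $C_{\mathrm{msn}}(\mathrm P,\alpha,F)$ is the copula of $\sqrt W$ times an independent vector with pdf $2\phi_d(x;\mathrm P)\Phi(\alpha^\top x)$. By the additive representation of the skew-normal distribution \cite[Section~5.1.3]{Azz}, it is also the copula of
\begin{equation}\label{eq:msn}
X=\sqrt W\,(Y\alpha^\dagger+Z),
\end{equation}
where $Y$ is standard half-normal, $Z\sim\mathrm N(0,\mathrm P^\dagger)$, and $W,Y,Z$ are independent. Here $\delta=\mathrm P\alpha/\sqrt{1+\alpha^\top\mathrm P\alpha}$, $\alpha_i^\dagger=\delta_i/\sqrt{1-\delta_i^2}$, and $\mathrm P^\dagger$ is the correlation matrix associated with $\mathrm P-\delta\delta^\top$. The map $(\mathrm P,\alpha)\mapsto(\mathrm P^\dagger,\alpha^\dagger)$ is a bijection of $\mathcal E_d\times\RR^d$.

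\begin{definition}
The attainable sets $\Kmn_d$ and $\Kmsn_d$ consist of the Kendall matrices of all copulas $C_{\mathrm{mn}}(\mathrm P,\beta,F)$ and $C_{\mathrm{msn}}(\mathrm P,\alpha,F)$, respectively. When $F$ is restricted to a family $\mathcal F$, we write $\Kmn_d(\mathcal F)$.
\end{definition}

For a correlation matrix $\mathrm P$, a vector $\beta\in\RR^d$ and a random variable $R\ge0$, put
\begin{equation}\label{eq:T}
T(\mathrm P,\beta,R)=\EE\,SS^\top,\qquad S=\sgn(R\beta+Z),
\end{equation}
where $Z\sim\mathrm N(0,\mathrm P)$ is independent of $R$. The off-diagonal entries of this matrix are $\EE\,k(\beta_iR,\beta_jR;\rho_{ij})$, where
\[
k(x,y;\rho)=\EE\,\sgn(x+Z_1)\sgn(y+Z_2),\qquad x,y\in[-\infty,\infty],
\]
for standard normal $Z_1,Z_2$ that are jointly normal with correlation $\rho$. The next proposition restates the Kendall's tau formulas of \cite[Theorem~1 and Corollary~2]{Lu} in this notation.

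\begin{proposition}\label{prop:rep}
\emph{(i)} The Kendall matrix of $C_{\mathrm{mn}}(\mathrm P,\beta,F)$ is $T(\mathrm P,\beta,R)$ with $R=|W-W^\star|/\sqrt{W+W^\star}$.

\noindent\emph{(ii)} The Kendall matrix of $C_{\mathrm{msn}}(\mathrm P,\alpha,F)$ is $T(\mathrm P^\dagger,\alpha^\dagger,R)$ with $R=|\sqrt W\,Y-\sqrt{W^\star}\,Y^\star|/\sqrt{W+W^\star}$.
\end{proposition}

\begin{remark}\label{rem:fixed}
For fixed $\beta$ and $R$, the map $\mathrm P\mapsto T(\mathrm P,\beta,R)$ acts entry by entry. By Lemma~\ref{lem:k}~(ii), each entry has a positive derivative no larger than that of $(2/\pi)\arcsin$. The image of $\mathcal E_d$ is therefore open and has volume at most $\vol\mathcal G_d$. This is a multivariate counterpart of the shortened range in \cite{Lu}. It also shows that the attainable sets are open. They lie between $\mathcal G_d$, which is obtained at zero skewness, and $\inter\mathcal T_d$. In particular, they equal $\inter\mathcal T_d$ for $d\le3$.
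\end{remark}

\section{Attainability for normal location-scale mixture copulas}\label{sec:mn}

We first treat dimension four, then determine which mixing distributions are needed there, and finally turn to higher dimensions.

\subsection{Dimension four}

The starting point is a geometric fact: a single vertex of the cut polytope is enough to bridge the gap between $\mathcal G_4$ and any given point of $\inter\mathcal T_4$.

\begin{proposition}\label{prop:dec}
Every $T\in\inter\mathcal T_4$ can be written as
\begin{equation}\label{eq:dec}
T=w\,ss^\top+(1-w)\,G,\qquad w\in[0,1),\quad s\in\{-1,1\}^4,\quad G\in\mathcal G_4.
\end{equation}
\end{proposition}

Formula \eqref{eq:T} can imitate \eqref{eq:dec}. Take $\beta=bs$, and suppose that $bR$ is very large with probability $w$ and very small otherwise. Then $S$ is essentially $s$ in the first case and $\sgn Z$ in the second. This happens when $\log W$ is widely spread, and the remaining error can be removed by adjusting $\mathrm P$. A related degeneration, that of the symmetric $t$ copula as its degrees of freedom tend to zero, is studied in \cite{MNS}.

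\begin{theorem}\label{thm:four}
We have $\Kmn_4=\inter\mathcal T_4$. More precisely, for each $T\in\inter\mathcal T_4$ there are $\eta>0$ and $s\in\{-1,1\}^4$ with the following property. Whenever $\log W$ has a density bounded by $\eta$, there exist $b\ge0$ and $\mathrm P\in\mathcal E_4$ such that $C_{\mathrm{mn}}(\mathrm P,bs,F)$ has Kendall matrix $T$.
\end{theorem}

Up to the signs of the coordinates, the equi-skew specification is thus sufficient.

\begin{remark}
Suppose all six correlations equal $-t$, where $0<t<1/3$. Then \eqref{eq:dec} holds with $w=t$ and $s=(1,1,-1,-1)^\top$, and $G$ is block diagonal with $G_{12}=G_{34}=-2t/(1-t)$. The construction therefore fills the gap between $-1/3$ and the elliptical bound $-0.216$.
\end{remark}

\subsection{The role of the mixing distribution and GH copulas}

The average of $ss^\top$ over the sign vectors with two positive and two negative coordinates has all off-diagonal entries equal to $-1/3$. Hence a set $\mathcal K\subset\mathcal T_4$ is not dense in $\mathcal T_4$ if
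\begin{equation}\label{eq:gap}
\inf_{T\in\mathcal K}\ \max_{i<j}\tau_{ij}>-\frac13 .
\end{equation}
For many families of mixing distributions, this one test decides the matter.

\begin{theorem}\label{thm:crit}
Let $\mathcal F$ be a nonempty family of mixing distributions, under each of which $\log W$ has a log-concave density.

\noindent\emph{(i)} If $\sup_{F\in\mathcal F}\operatorname{Var}(\log W)=\infty$, then $\Kmn_4(\mathcal F)=\inter\mathcal T_4$.

\noindent\emph{(ii)} If $\sup_{F\in\mathcal F}\operatorname{Var}(\log W)<\infty$, then $\Kmn_4(\mathcal F)$ satisfies \eqref{eq:gap}.
\end{theorem}

GH copulas arise when $W$ has a density proportional to $x^{\lambda-1}\exp\{-(\psi x+\chi/x)/2\}$, and then $\log W$ has a log-concave density. The GH skew-$t$ copula with $\nu$ degrees of freedom has $\lambda=-\nu/2$, $\chi=\nu$ and $\psi=0$. The variance-gamma copula has $\lambda>0$ and $\chi=0$.

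\begin{corollary}\label{cor:gh}
\emph{(i)} Each $T\in\inter\mathcal T_4$ is attained by a GH skew-$t$ copula for every sufficiently small $\nu>0$, and by a variance-gamma copula for every sufficiently small $\lambda>0$.

\noindent\emph{(ii)} For each $\lambda_0>0$, the Kendall matrices of the four-dimensional GH copulas with $|\lambda|\ge\lambda_0$ satisfy \eqref{eq:gap}. This covers the normal inverse Gaussian copulas $(\lambda=-1/2)$, the hyperbolic copulas $(\lambda=5/2)$, and the GH skew-$t$ copulas with $\nu$ bounded away from zero.
\end{corollary}

\subsection{Dimensions five and higher}

Start from $\mathbf 1\in\RR^5$ and flip one of the first four coordinates, chosen uniformly at random. The resulting sign vector shows that
\begin{equation}\label{eq:star}
\tau_{ij}=0\quad(1\le i<j\le4),\qquad\tau_{i5}=\tfrac12\quad(1\le i\le4)
\end{equation}
defines a matrix in $\mathcal T_5$. It extends to a matrix in $\mathcal T_d$ by appending independent variables.

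\begin{theorem}\label{thm:five}
There is $\varepsilon>0$ such that, for $d\ge5$, no matrix of the form \eqref{eq:T} satisfies
\[
|\tau_{ij}|\le\varepsilon\quad(1\le i<j\le4),\qquad\tau_{i5}\ge\tfrac12-\varepsilon\quad(1\le i\le4).
\]
Consequently, $\Kmn_d$ is not dense in $\mathcal T_d$ for $d\ge5$, and $\Kmn_d=\inter\mathcal T_d$ if and only if $d\le4$.
\end{theorem}

The theorem allows every distribution of $R$, not only those in Proposition~\ref{prop:rep}.

\begin{remark}
The obstruction is one of parity. Four signs with a prescribed product can form four patterns, and \eqref{eq:star} requires all four. Lemma~\ref{lem:limit} shows that limits of the sign vectors in \eqref{eq:T} can use only three. The distribution of the pattern of $X-X^\star$ is equivalent to the \emph{concordance signature} of \cite{MNS}. Theorem~\ref{thm:four} therefore does not extend from Kendall matrices to concordance signatures.
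\end{remark}

\section{Attainability for skew-normal scale mixture copulas}\label{sec:msn}

For the second class, the variable $R$ in Proposition~\ref{prop:rep}~(ii) stays of order one whatever the mixing distribution. The separation of scales behind Theorem~\ref{thm:four} is then unavailable.

\begin{theorem}\label{thm:msn}
\emph{(i)} The set $\Kmsn_4$ satisfies \eqref{eq:gap}. Consequently, $\Kmsn_d$ is not dense in $\mathcal T_d$ for $d\ge4$, and $\Kmsn_d=\inter\mathcal T_d$ if and only if $d\le3$.

\noindent\emph{(ii)} For each $d\ge4$, some skew-normal copula has a Kendall matrix that no elliptical copula attains.
\end{theorem}

Together with Theorem~\ref{thm:four}, this orders the three classes strictly in dimension four:
\[
\mathcal G_4\subsetneq\Kmsn_4\subsetneq\Kmn_4=\inter\mathcal T_4.
\]

\section{Volumes in high dimensions}\label{sec:vol}

By Remark~\ref{rem:fixed}, no fixed choice of $\beta$ and $F$ attains a larger volume than the Gaussian family. The union over all choices does.

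\begin{theorem}\label{thm:vol}
There are absolute constants $c,C>0$ such that the following holds for all $d\ge4$.

\noindent\emph{(i)} $\vol(\Kmn_d\cup\Kmsn_d)\le\exp(Cd\log^3d)\,\vol\mathcal G_d$.

\noindent\emph{(ii)} $\vol\Kmn_d\ge c\,1.05^d\,\vol\mathcal G_d$. This holds already when $F$ is fixed as the distribution of the square of a uniform variable on $(0,1)$.
\end{theorem}

By part (ii), elliptical copulas attain only an exponentially small fraction of $\Kmn_d$. Part (i) shows that this gain is nonetheless negligible on the scale of \eqref{eq:hansen}.

\begin{corollary}\label{cor:vol}
If $\mathcal K_d$ is $\Kmn_d$ or $\Kmsn_d$, then, as $d\to\infty$,
\[
\frac{\vol\mathcal K_d}{\vol\mathcal T_d}=\Big(\frac2\pi\Big)^{d(d-1)/2}\exp\{O(d\log^3d)\}.
\]
\end{corollary}

\section{Concluding remarks}\label{sec:conc}

We have determined, for each class, the dimensions in which it attains every interior Kendall matrix. The results bear on rank-based calibration in two ways. First, a negative eigenvalue of $\sin(\pi T/2)$ excludes elliptical copulas, but it does not by itself exclude either asymmetric class. For four variables and interior $T$, an exact GH skew-$t$ match always exists, although it may require very small $\nu$. Second, from five variables on, no choice of skewness and mixing distribution within these classes guarantees even an approximate match.

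Our proofs of \eqref{eq:gap} and Theorem~\ref{thm:five} use compactness and give no numerical values for the gaps. We also do not know whether the factor $\log^3d$ in Theorem~\ref{thm:vol} can be removed. Spearman's rho matrices are not treated here, since the formulas for them in \cite{Lu} are not of the form \eqref{eq:T}.

\section{Mathematical proofs}\label{sec:proofs}

\subsection{Useful lemmas}

\begin{lemma}\label{lem:k}
\emph{(i)} $|k(x,y;\rho)-k(x',y';\rho)|\le2|\Phi(x)-\Phi(x')|+2|\Phi(y)-\Phi(y')|$.

\noindent\emph{(ii)} For $x,y\in\RR$ and $|\rho|<1$, we have $0<\partial k/\partial\rho=4\phi_2(x,y;\rho)\le(2/\pi)(1-\rho^2)^{-1/2}$.

\noindent\emph{(iii)} Let $M^n\to M$ in distribution in $[-\infty,\infty]^d$, and let $\mathrm P_n\to\mathrm P$ be possibly singular correlation matrices. If $Z^n\sim\mathrm N(0,\mathrm P_n)$ is independent of $M^n$ and $Z\sim\mathrm N(0,\mathrm P)$ is independent of $M$, then $\sgn(M^n+Z^n)\to\sgn(M+Z)$ in distribution.
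\end{lemma}

\begin{proof}
The signs of $x+Z_1$ and $x'+Z_1$ differ with probability $|\Phi(x)-\Phi(x')|$, which gives (i). With $\Phi_2$ the bivariate normal cdf, $k=4\Phi_2(x,y;\rho)-2\Phi(x)-2\Phi(y)+1$, so (ii) follows from $\partial\Phi_2/\partial\rho=\phi_2$. Part (iii) is the continuous mapping theorem, since $\Pr\{M_i+Z_i=0\}=0$ for each $i$.
\end{proof}

\begin{lemma}\label{lem:match}
Let $Z\sim\mathrm N(0,\mathrm P)$ for a possibly singular $4\times4$ correlation matrix $\mathrm P$, let $m\in[-\infty,\infty]^4$, and put $S=\sgn(m+Z)$. If $S_1S_2S_3S_4$ is almost surely constant, then the indices $i$ with $m_i$ finite can be split into pairs $\{i,j\}$ with $|\rho_{ij}|=1$ and $m_j=\rho_{ij}m_i$. For each such pair, $S_iS_j=\rho_{ij}$ almost surely.
\end{lemma}

\begin{proof}
Write $Z_i=u_i^\top\xi$, where the $u_i$ are unit vectors and $\xi$ is standard normal in $\RR^4$. For finite $m_i$, let $H_i$ be the hyperplane $\{x:m_i+u_i^\top x=0\}$. Off these hyperplanes, the function $\prod_i\sgn(m_i+u_i^\top x)$ is locally constant and almost everywhere constant, hence constant. Crossing $H_i$ at a point that lies on no different hyperplane changes the sign of exactly those factors $j$ with $H_j=H_i$. Their number is therefore even. Finally, $H_j=H_i$ means that $(m_j,u_j)=\pm(m_i,u_i)$.
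\end{proof}

\begin{lemma}\label{lem:limit}
Let $S^n=\sgn(R_n\beta^n+Z^n)$ be four-dimensional sign vectors as in \eqref{eq:T}. Suppose that $S^n\to S$ in distribution and that $S_1S_2S_3S_4$ is almost surely constant.

\noindent\emph{(i)} At most three patterns of $S$ have positive probability.

\noindent\emph{(ii)} If $R_n>0$ almost surely and $\log(R_n/c_n)$ is tight for some constants $c_n>0$, then $S_iS_j$ is almost surely constant for some $i\ne j$.
\end{lemma}

\begin{proof}
Permuting the coordinates or changing their signs affects neither the hypotheses nor the conclusions. After passing to a subsequence, we may therefore assume that $0\le\beta^n_1\le\dots\le\beta^n_4$, that the correlation matrices converge to some $\mathrm P$, and that $R_n\beta^n\to M$ in distribution in $[0,\infty]^4$. By Lemma~\ref{lem:k}~(iii) we may take $S=\sgn(M+Z)$. Almost every value $m$ of $M$ satisfies $0\le m_1\le\dots\le m_4$ and the hypothesis of Lemma~\ref{lem:match}. We consider only such values.

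For part (i), we claim that there are a fixed index $j\ne1$ and a fixed sign $\omega$ such that, almost surely,
\begin{equation}\label{eq:claim}
S=\mathbf 1\quad\text{or}\quad S_1S_j=\omega.
\end{equation}
This suffices, because only two patterns have prescribed values of both $S_1S_j$ and $S_1S_2S_3S_4$.

If $m_1=\infty$, then $S=\mathbf 1$. If $m_1<\infty$, Lemma~\ref{lem:match} leaves two possibilities.
\begin{itemize}
\item[(a)] Index $1$ is paired with $2$. Then $|\rho_{12}|=1$ and $S_1S_2=\rho_{12}$.
\item[(b)] Index $1$ is paired with some $j\in\{3,4\}$, so that $S_1S_j=\rho_{1j}$. Then $m_j=m_1$, and the ordering gives $m_2=m_1$. Hence $2$ is paired with the remaining index $l$, all four $m_i$ are equal, and $|\rho_{1j}|=|\rho_{2l}|=1$.
\end{itemize}
Suppose first that $|\rho_{12}|<1$. Then (a) never occurs. Moreover, the index $j$ in (b) does not depend on $m$: otherwise $|\rho_{13}|=|\rho_{23}|=1$, which forces $|\rho_{12}|=1$. Thus \eqref{eq:claim} holds.

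Suppose next that $|\rho_{12}|=1$. In case (b) the matrix $\mathrm P$ then has rank one, so $Z=Z_1z$ for the sign vector $z$ with $z_i=\rho_{1i}$. The vector $S=\sgn(m_1\mathbf 1+Z_1z)$ equals $\mathbf 1$ if $|Z_1|<m_1$, and $\pm z$ if $|Z_1|>m_1$. In both (a) and (b), therefore, $S=\mathbf 1$ or $S_1S_2=\rho_{12}$. This proves \eqref{eq:claim}.

For part (ii), absorb $c_n$ into $\beta^n$. Along a further subsequence, $\beta^n\to\beta\in[0,\infty]^4$ and $R_n$ converges in distribution to a variable $R$ with values in $(0,\infty)$. We may then take $M=R\beta$. If $\beta_1=\infty$, then $S=\mathbf 1$. Otherwise, Lemma~\ref{lem:match} applied at one value of $R$ gives $j\ne1$ with $|\rho_{1j}|=1$ and $\beta_j=\rho_{1j}\beta_1$. These relations do not involve $R$, so $S_1S_j=\rho_{1j}$ almost surely.
\end{proof}

The next lemma uses moment matching, a standard device in entropy bounds for normal mixtures \cite{GV}.

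\begin{lemma}\label{lem:net}
For $d\ge4$ there is a list of at most $\exp(Cd\log^3d)$ pairs $(\beta',R')$, with $C$ an absolute constant, such that every pair $(\beta,R)$ in \eqref{eq:T} has a listed pair satisfying
\[
|\EE\,k(\beta_iR,\beta_jR;\rho)-\EE\,k(\beta_i'R',\beta_j'R';\rho)|<d^{-3}/2
\qquad\text{for all }i\ne j\text{ and }\rho\in[-1,1].
\]
\end{lemma}

\begin{proof}
Let $n$ be a positive integer. We make four replacements, each of which changes the expectations by at most an absolute constant times $2^{-n}$. The first three are controlled by Lemma~\ref{lem:k}~(i).

First, by an arbitrarily small perturbation we may assume that $R>0$ and that no $\beta_i$ vanishes. Write $R=e^V$ and $\beta_i=s_ie^{-a_i}$ with $s_i=\pm1$, so that $\beta_iR=s_ie^{V-a_i}$.

Second, let $\ell(x)$ be the length of $(-\infty,x]\cap\bigcup_i[a_i-n,a_i+n]$, and replace $V$ and $a_i$ by $\ell(V)$ and $\ell(a_i)$. The difference $V-a_i$ is unchanged if $|V-a_i|\le n$. Otherwise it keeps its sign and its modulus remains at least $n$. Hence $\Phi(\beta_iR)$ changes by at most $e^{-n}$. Now $V$ and all $a_i$ lie in $[0,2nd]$.

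Third, round each $a_i$ to a multiple of $2^{-n}$. Since $x\mapsto\Phi(\pm e^x)$ is $1$-Lipschitz, $\Phi(\beta_iR)$ changes by at most $2^{-n}$. At most $(2N)^d$ vectors $\beta$ remain, where $N=2^{n+1}nd+1$.

The fourth replacement concerns the distribution of $V$. Put $h(x)=k(\beta_ie^x,\beta_je^x;\rho)$. Write $(Z_1,Z_2)=\|\xi\|\,\Theta$, where $\xi$ is standard normal in $\RR^2$ and $\Theta$ depends only on the direction of $\xi$. The variable $\log\|\xi\|$ is independent of $\Theta$ and has density $r(y)=\exp(2y-e^{2y}/2)$. Thus
\[
h(x)=\int h_0(u)\,r(x-u)\,du,\qquad h_0(u)=\EE\,\sgn(\beta_ie^u+\Theta_1)\sgn(\beta_je^u+\Theta_2)\in[-1,1].
\]
For $|\theta|<\pi/4$ we have $|r(y+\mathrm i\theta)|=\exp(2y-e^{2y}\cos(2\theta)/2)$, whose integral over $y$ is $1/\cos2\theta$. Hence $h$ extends holomorphically to $|\operatorname{Im}x|<\pi/4$, and $|h|\le2$ on $|\operatorname{Im}x|\le1/2$.

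Divide $[0,2nd]$ into $4nd$ intervals $I$ of length $1/2$, with midpoints $x_I$. By Cauchy's estimates,
\[
h(x)=\sum_{l\ge0}c_{I,l}\{4(x-x_I)\}^l\quad(x\in I),\qquad|c_{I,l}|\le2^{1-l}.
\]
Consider the $4n^2d$ moments $\EE[\{4(V-x_I)\}^l1\{V\in I\}]$ with $0\le l<n$, all of which lie in $[-1,1]$. If each of them differs by at most $2^{-n}/(nd)$ from the corresponding moment of another variable $V'$ in $[0,2nd]$, then
\[
|\EE h(V)-\EE h(V')|\le4nd\cdot4\cdot\frac{2^{-n}}{nd}+2\sum_{l\ge n}2^{1-l}=24\cdot2^{-n}.
\]
Binning the moments at this precision sorts the distributions of $V$ into at most $N^{4n^2d}$ classes, which do not depend on $i,j$ or $\rho$. Replace $V$ by a fixed representative of its class.

The resulting list has at most $(2N)^dN^{4n^2d}$ members. Taking $n=\lceil3\log_2d\rceil+n_0$, with $n_0$ a large absolute constant, completes the proof.
\end{proof}

Part (i) of our last lemma is a simple case of the principle that coordinatewise contractions do not increase the volume of a union of translated cubes; see \cite{BN}. Part (ii) is a quantitative form of the star-shapedness proved in \cite[Proposition~3]{Hansen}.

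\begin{lemma}\label{lem:thick}
Let $d\ge4$, $\eta=d^{-3}/2$ and $Q=(-\eta,\eta)^D$.

\noindent\emph{(i)} If $g$ acts on each coordinate by a nondecreasing $1$-Lipschitz function on $(-1,1)$, then $\vol(g(\mathcal G_d)+Q)\le\vol(\mathcal G_d+Q)$.

\noindent\emph{(ii)} $\vol(\mathcal G_d+Q)\le e^{d/2}\vol\mathcal G_d$.
\end{lemma}

\begin{proof}
For (i), apply the coordinate functions one at a time. If $f$ is the function being applied, then on each line in that coordinate direction a section $E+(-\eta,\eta)$ is replaced by $f(E)+(-\eta,\eta)$, for some $E\subset(-1,1)$. When $E=\{x_1<\dots<x_p\}$, the length of the section is $2\eta+\sum_l\min(2\eta,x_{l+1}-x_l)$, which $f$ cannot increase. The same conclusion holds for any $E$, because a compact subset of $f(E)+(-\eta,\eta)$ is covered by finitely many of the intervals. Fubini's theorem gives (i).

For (ii), put $q=1-1/d$. The odd function $y(x)=\sin(q\arcsin x)$ solves $(1-x^2)y''-xy'+q^2y=0$. Its Taylor coefficients therefore satisfy $a_1=q$ and $a_{l+2}=(l^2-q^2)a_l/\{(l+1)(l+2)\}$. They are nonnegative, and so the series converges to $y$ on all of $[-1,1]$. By the Schur product theorem, $\sin(q\pi G/2)$ is positive semidefinite for each $G\in\mathcal G_d$. Its diagonal entries equal $\cos\{\pi/(2d)\}\le1-d^{-2}$.

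For $T\in G+Q$, the matrix with unit diagonal and off-diagonal entries $\sin(q\pi\tau_{ij}/2)$ thus has smallest eigenvalue at least $d^{-2}-d\pi\eta/2>0$. Also $|q\tau_{ij}|<1$. Hence $q(\mathcal G_d+Q)\subset\mathcal G_d$ in $\RR^D$, and (ii) follows from $q^{-D}\le e^{d/2}$.
\end{proof}

\subsection{Proofs of the results in Sections~\ref{sec:classes} and~\ref{sec:mn}}

\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:rep}:}]
Under \eqref{eq:mn}, the vector $(X-X^\star)/\sqrt{W+W^\star}$ is conditionally $\mathrm N(V\beta,\mathrm P)$ given $W$ and $W^\star$, where $V=(W-W^\star)/\sqrt{W+W^\star}$. The conditional expectation of $SS^\top$ is unchanged when $V$ is replaced by $-V$, so $V$ may be replaced by $|V|$. This proves (i). Part (ii) follows in the same way from \eqref{eq:msn}, conditioning also on $Y$ and $Y^\star$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:dec}:}]
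For a sign vector $v$ and distinct $i,j,l$, put
\[
\Delta^v_{ijl}(T)=1+v_iv_j\tau_{ij}+v_iv_l\tau_{il}+v_jv_l\tau_{jl}.
\]
At $ss^\top$ this affine function equals $4$ if $s=\pm v$ on $\{i,j,l\}$, and $0$ otherwise. Hence $\inter\mathcal T_4$ is contained in the open set $\mathcal M$ on which all these functions are positive.

For $T\in\mathcal M$, put $\theta_{ij}=\pi(1-\tau_{ij})/2$ and $\Gamma=[\cos\theta_{ij}]=\sin(\pi T/2)$. The defining inequalities say that the three angles $a,b,c$ of any triple satisfy the strict triangle inequalities and have half-sum $p<\pi$. In particular, they lie in $(0,\pi)$. The corresponding principal minor of $\Gamma$ is $4\sin p\,\sin(p-a)\sin(p-b)\sin(p-c)>0$. All proper principal submatrices of $\Gamma$ are therefore positive definite, and no vector in
\[
N_T=\{x\ne0:x^\top\Gamma x\le0\}
\]
has a zero coordinate. Note that $T\in\mathcal G_4$ if and only if $N_T$ is empty.

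\emph{Step 1: all vectors in $N_T$ have the same pattern.} Let $x,y\in N_T$. Replacing $y$ by $-y$ if necessary, assume that $x^\top\Gamma y\le0$. Then $(x+ty)^\top\Gamma(x+ty)\le0$ for all $t\ge0$. If $x_iy_i<0$ for some $i$, then $x+ty$ has a zero coordinate for some $t>0$, and so $x+ty=0$. Otherwise $\sgn x=\sgn y$. In either case the patterns agree.

Consequently, $\mathcal M\setminus\mathcal G_4$ is the disjoint union of eight sets $\mathcal M_v$, indexed by the common pattern $\pm v$. Each is closed in $\mathcal M$. Indeed, if $T_n\to T\in\mathcal M$, then any limit of unit vectors in $N_{T_n}$ with signs $v$ lies in $N_T$. It has no zero coordinate, so it has signs $v$.

\emph{Step 2: if $T\in\mathcal M_{\mathbf 1}$, then $L(T)=\tau_{13}+\tau_{14}+\tau_{23}+\tau_{24}\le0$.} The blocks of $\Gamma$ on $\{1,2,3\}$ and $\{1,2,4\}$ are positive definite. We can therefore choose unit vectors $u_1,\dots,u_4\in\RR^3$ with $u_i^\top u_j=\cos\theta_{ij}$ for all pairs except possibly $\{3,4\}$, and with $u_3,u_4$ strictly on opposite sides of the plane spanned by $u_1,u_2$. Then
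\[
x^\top\Gamma x=\Big\|\sum_ix_iu_i\Big\|^2+2\gamma x_3x_4,\qquad\gamma=\cos\theta_{34}-u_3^\top u_4.
\]
Since $N_T$ contains a positive vector, $\gamma\le0$. By the position of $u_3$ and $u_4$, there is a relation $\sum_iy_iu_i=0$ with $y_3,y_4>0$. This $y$ belongs to $N_T$, so all its coordinates are positive by Step~1.

The identity $y_1u_1+y_3u_3=-(y_2u_2+y_4u_4)$ now shows that the shorter arc from $u_1$ to $u_3$ and the shorter arc from $u_2$ to $u_4$ contain a pair of antipodal points. A closed spherical curve through two antipodal points has length at least $2\pi$. The closed polygon $u_1u_3u_2u_4$ has length $\theta_{13}+\theta_{23}+\theta_{24}+\theta_{14}=2\pi-\pi L(T)/2$, so $L(T)\le0$.

\emph{Step 3: removing a vertex.} If $T\in\mathcal G_4$, take $w=0$. Otherwise, conjugation by a diagonal sign matrix reduces the problem to the case $T\in\mathcal M_{\mathbf 1}$. Put
\[
s=(1,1,-1,-1)^\top,\qquad T_w=\frac{T-w\,ss^\top}{1-w},\qquad w_0=-\frac{L(T)}4\in[0,1).
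\]
We have $(1-w)\Delta^v_{ijl}(T_w)=\Delta^v_{ijl}(T)-w\Delta^v_{ijl}(ss^\top)$, so only the four inequalities with $v=s$ can fail as $w$ increases. Direct substitution gives
\[
\Delta^s_{123}(T)-4w_0=1+\tau_{12}+\tau_{14}+\tau_{24}=\Delta^{\mathbf 1}_{124}(T)>0.
\]
For the triples $124$, $134$ and $234$, the same calculation gives $\Delta^{\mathbf 1}_{123}(T)$, $\Delta^{\mathbf 1}_{234}(T)$ and $\Delta^{\mathbf 1}_{134}(T)$, respectively. Hence there is $w_1\in(w_0,1)$ with $T_w\in\mathcal M$ for all $w\in[0,w_1]$.

Since $L(T_{w_1})=4(w_1-w_0)/(1-w_1)>0$, Step~2 shows that $T_{w_1}\notin\mathcal M_{\mathbf 1}$. If the path $(T_w)_{0\le w\le w_1}$ avoided $\mathcal G_4$, Step~1 would split $[0,w_1]$ into finitely many disjoint closed sets, at least two of them nonempty. This is impossible. So $G=T_w$ lies in $\mathcal G_4$ for some $w$, which is \eqref{eq:dec}.
\end{proof}

In the next two proofs, we put $A=\max(\log W,\log W^\star)$ and $B=|\log W-\log W^\star|$. The variable in Proposition~\ref{prop:rep}~(i) is then
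\begin{equation}\label{eq:RAB}
R=e^{A/2}\,\frac{1-e^{-B}}{\sqrt{1+e^{-B}}}.
\end{equation}
If $\log W$ has a density bounded by $\eta$, then $A$ and $B$ have densities bounded by $2\eta$.

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:four}:}]
By Remark~\ref{rem:fixed}, only the second statement needs proof. Take $w,s,G$ from Proposition~\ref{prop:dec}, and let $\mathrm P^0=\sin(\pi G/2)\in\mathcal E_4$. If $w=0$, take $b=0$ and $\mathrm P=\mathrm P^0$.

Let $w>0$. It suffices to consider a sequence $F_n$ whose density bounds tend to zero, and to find $b$ and $\mathrm P$ for all large $n$. Choose $a_n$ with $\Pr\{A_n>a_n\}=w$, and put $b_n=e^{-a_n/2}$. The density bounds imply that $B_n$ and $|A_n-a_n|$ tend to infinity in probability. By \eqref{eq:RAB}, $b_nR_n$ converges in distribution to a variable equal to $\infty$ with probability $w$ and to $0$ otherwise. By Lemma~\ref{lem:k}~(i), for every $\rho$,
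\[
g^n_{ij}(\rho)=\EE\,k(s_ib_nR_n,s_jb_nR_n;\rho)\ \longrightarrow\ w\,s_is_j+(1-w)\frac2\pi\arcsin\rho .
\]
The limit is strictly increasing and equals $\tau_{ij}$ at $\rho^0_{ij}\in(-1,1)$. Each $g^n_{ij}$ is continuous and strictly increasing by Lemma~\ref{lem:k}~(ii). For large $n$, the equation $g^n_{ij}(\rho)=\tau_{ij}$ thus has a unique solution $\rho^n_{ij}$, and $\rho^n_{ij}\to\rho^0_{ij}$. Since $\mathcal E_4$ is open, the matrix $\mathrm P_n=[\rho^n_{ij}]$ eventually belongs to it. Then $C_{\mathrm{mn}}(\mathrm P_n,b_ns,F_n)$ has Kendall matrix $T$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:crit}:}]
Let $\sigma^2=\operatorname{Var}(\log W)$. A log-concave density on $\RR$ with variance $\sigma^2$ is bounded by $1/\sigma$ \cite[Lemma~5.5]{LV}. Part (i) therefore follows from Theorem~\ref{thm:four}.

For (ii), suppose that $\sigma$ is bounded over $\mathcal F$. Then $A-\EE\log W$ and $B$ have bounded second moments and are tight. The variable $B/\sigma$ has second moment $2$ and a density bounded by $2$, so $\log(B/\sigma)$ is tight as well. By \eqref{eq:RAB},
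\[
\log R-\tfrac12\EE\log W-\log\sigma=\tfrac12(A-\EE\log W)+\log\frac B\sigma+\log\frac{1-e^{-B}}{B\sqrt{1+e^{-B}}}.
\]
The last term extends to a continuous function of $B\in[0,\infty)$, so the left side is tight over $\mathcal F$.

Suppose that \eqref{eq:gap} fails. Then the sign vectors of some sequence of these copulas converge in distribution to a vector $S$ with $\EE S_iS_j\le-1/3$ for all $i<j$. Since
\[
\EE(S_1+S_2+S_3+S_4)^2=4+2\sum_{i<j}\EE S_iS_j\le0,
\]
the four signs sum to zero almost surely, and every $\EE S_iS_j$ equals $-1/3$. Thus $S_1S_2S_3S_4=1$ almost surely, but no $S_iS_j$ with $i\ne j$ is constant. This contradicts Lemma~\ref{lem:limit}~(ii).
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary~\ref{cor:gh}:}]
If $W$ is gamma or inverse gamma with shape $a$, the maximum of the density of $\log W$ is $a^ae^{-a}/\Gamma(a)$, which tends to zero with $a$. Part (i) follows from Theorem~\ref{thm:four}.

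For (ii), the density $f$ of $\log W$ is proportional to $e^{-U}$, where $U(x)=-\lambda x+(\psi e^x+\chi e^{-x})/2$ is convex. At the mode $x_0$, the equation $U'(x_0)=0$ gives $U''(x_0)\ge|\lambda|\ge\lambda_0$. Hence $U''\ge\lambda_0/e$ on $[x_0-1,x_0+1]$. By convexity, $U(x)-U(x_0)\ge\lambda_0|x-x_0|/(2e)$ for $|x-x_0|\ge1$. Integrating $f$ yields $1\le f(x_0)(2+4e/\lambda_0)$. Therefore $\sigma\le1/f(x_0)\le2+4e/\lambda_0$, and Theorem~\ref{thm:crit}~(ii) applies.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:five}:}]
Principal submatrices of \eqref{eq:T} have the same form, so we may take $d=5$. If no $\varepsilon$ works, some sequence of sign vectors as in \eqref{eq:T} converges in distribution to a vector $S$ with $\EE S_iS_j=0$ and $\EE S_iS_5\ge1/2$ for distinct $i,j\le4$. Then
\[
\EE(S_1+S_2+S_3+S_4-2S_5)^2=8-4\sum_{i\le4}\EE S_iS_5\le0.
\]
Hence exactly one of $S_1,\dots,S_4$ differs from $S_5$, almost surely. Also $\EE S_iS_5=1/2$, so each index is the exceptional one with probability $1/4$. The vector $(S_1,\dots,S_4)$ thus has product $-1$ and takes four distinct patterns with positive probability. This contradicts Lemma~\ref{lem:limit}~(i). The remaining statements follow from \eqref{eq:star}, Theorem~\ref{thm:four} and Remark~\ref{rem:fixed}.
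\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:msn}}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:msn}:}]
Given $W$ and $W^\star$, the variable $R$ in Proposition~\ref{prop:rep}~(ii) equals $|aY-bY^\star|$ with $a^2+b^2=1$. The density of $(Y,Y^\star)$ is at most four times the standard normal density on $\RR^2$. Hence $\Pr\{R\in E\}\le4\Pr\{Y\in E\}$ for every Borel set $E$, and $\log R$ is tight over all $F$. The last paragraph of the proof of Theorem~\ref{thm:crit} now gives \eqref{eq:gap}. The rest of (i) follows by taking $4\times4$ submatrices and using Remark~\ref{rem:fixed}.

For (ii), it suffices to treat $d=4$, since further coordinates can be appended. For the skew-normal copula, $W=1$ and $R=|Y-Y^\star|/\sqrt2$, so $\EE R^2=1-2/\pi$. The identity $\big||x|-|y|\big|=\min(|x-y|,|x+y|)$ shows that $R$ has the same distribution as $\min(Y,Y^\star)=(Y+Y^\star)/2-R/\sqrt2$. Taking expectations gives $\EE R=(2-\sqrt2)\sqrt{2/\pi}$.

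Suppose that all skew-normal Kendall matrices lie in the closure of $\mathcal G_4$. Fix $a>0$ and $\rho\in(-1,1)$. By Lemma~\ref{lem:k}~(iii), the closure then also contains $\EE SS^\top$ for
\[
S=\big(1,\ \sgn(aR+Z_3),\ \sgn Z_3,\ \sgn Z_4\big)^\top,
\]
where $Z_3,Z_4$ have correlation $\rho$. This is the limit as $\alpha^\dagger\to(\infty,a,0,0)$ and $\rho^\dagger_{23}\to1$. With $\mu=\EE\{2\Phi(aR)-1\}$, its entries are
\[
\tau_{12}=\mu,\quad\tau_{23}=1-\mu,\quad\tau_{13}=\tau_{14}=0,\quad\tau_{34}=\tfrac2\pi\arcsin\rho,\quad\tau_{24}=\EE\,k(aR,0;\rho).
\]
There are thus unit vectors with $u_i^\top u_j=\sin(\pi\tau_{ij}/2)$. The values of $\tau_{12},\tau_{23},\tau_{13}$ force $u_2=\sin(\pi\mu/2)u_1+\cos(\pi\mu/2)u_3$. Taking the inner product with $u_4$ gives $\sin(\pi\tau_{24}/2)=\rho\cos(\pi\mu/2)$. Differentiating at $\rho=0$ with Lemma~\ref{lem:k}~(ii), we obtain
\[
\EE\exp(-a^2R^2/2)=\cos(\pi\mu/2)\qquad\text{for all }a>0.
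\]
As $a\to0$, we have $\mu=a\sqrt{2/\pi}\,\EE R+o(a)$, and the terms of order $a^2$ give $\EE R^2=(\pi/2)(\EE R)^2$. This reads $1-2/\pi=(2-\sqrt2)^2$, which is false: the two sides are approximately $0.363$ and $0.343$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:vol}}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:vol}:}]
For each pair $(\beta',R')$ listed in Lemma~\ref{lem:net}, define a coordinatewise map $g$ by
\[
g_{ij}(t)=\EE\,k\big(\beta'_iR',\beta'_jR';\sin(\pi t/2)\big),\qquad|t|<1.
\]
These functions are increasing and $1$-Lipschitz by Lemma~\ref{lem:k}~(ii). By Proposition~\ref{prop:rep} and Lemma~\ref{lem:net}, the sets $g(\mathcal G_d)+Q$ cover $\Kmn_d\cup\Kmsn_d$. By Lemma~\ref{lem:thick}, each has volume at most $e^{d/2}\vol\mathcal G_d$. Summing over the list proves (i).

For (ii), let $W=U^2$ with $U$ uniform on $(0,1)$. Then $R=\max(U,U^\star)(1-\zeta^2)/\sqrt{1+\zeta^2}$, where $\zeta=\min(U,U^\star)/\max(U,U^\star)$ is uniform and independent of the maximum. Thus $0<R\le1$ almost surely, and
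\[
m_1=\EE R=\frac23\int_0^1\frac{1-x^2}{\sqrt{1+x^2}}\,dx=\log(1+\sqrt2)-\frac{\sqrt2}3,
\qquad
m_2=\EE R^2=\frac12\int_0^1\frac{(1-x^2)^2}{1+x^2}\,dx=\frac\pi2-\frac43 .
\]
In particular, $\kappa=m_1\sqrt{\pi/(2m_2)}=1.054\ldots>1.05$.

Put $n=d-1\ge3$ and fix $b>0$. For $\gamma\in\RR^n$ and $\mathrm P\in\mathcal E_n$, consider the copula with skewness vector $(\gamma,b)$ and block diagonal correlation matrix $\operatorname{diag}(\mathrm P,1)$. Its Kendall matrix has entries
\[
\tau_{jd}=\EE\,\{2\Phi(bR)-1\}\{2\Phi(\gamma_jR)-1\}\quad(j\le n),\qquad
\tau_{ij}=\EE\,k(\gamma_iR,\gamma_jR;\rho_{ij})\quad(i<j\le n).
\]
The entries $\tau_{jd}$ determine $\gamma$, and the remaining entries then determine $\mathrm P$. So $(\gamma,\mathrm P)\mapsto T$ is an injective $C^1$ map, and its Jacobian matrix is triangular. Changing variables and letting $b\to\infty$ by monotone convergence, we obtain
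\begin{equation}\label{eq:jac}
\vol\Kmn_d(\{F\})\ge\int_{\RR^n}\int_{\mathcal E_n}\prod_{j\le n}2\,\EE\{R\phi(\gamma_jR)\}\prod_{i<j\le n}4\,\EE\,\phi_2(\gamma_iR,\gamma_jR;\rho_{ij})\,d\mathrm P\,d\gamma .
\end{equation}
Since $R\le1$, each factor in the first product is at least $\sqrt{2/\pi}\,m_1e^{-\gamma_j^2/2}$. By Jensen's inequality and $(1-\rho^2)^{-1/2}\ge e^{\rho^2/2}$, each factor in the second is at least
\[
\frac2\pi\exp\left\{\frac{\rho_{ij}^2}2-\frac{m_2(\gamma_i^2+\gamma_j^2-2\rho_{ij}\gamma_i\gamma_j)}{2(1-\rho_{ij}^2)}\right\}.
\]
We use two facts from \cite{Joe}. Under the uniform distribution on $\mathcal E_n$, each $\rho_{ij}$ has a density proportional to $(1-\rho^2)^{n/2-1}$. Moreover, with $\mathrm B$ the beta function,
\begin{equation}\label{eq:volE}
\frac{\vol\mathcal E_{n+1}}{\vol\mathcal E_n}=\mathrm B\Big(\frac12,\frac{n+1}2\Big)^n\le\Big(\frac{2\pi}n\Big)^{n/2},
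\end{equation}
where the inequality follows from the log-convexity of the gamma function. By the first fact, $\rho_{ij}^2$, $(1-\rho_{ij}^2)^{-1}$ and $\rho_{ij}/(1-\rho_{ij}^2)$ have means $1/(n+1)$, $(n-1)/(n-2)$ and $0$. A second use of Jensen's inequality bounds the integral of the second product over $\mathcal E_n$ below by
\[
\vol\mathcal E_n\,\Big(\frac2\pi\Big)^{n(n-1)/2}\exp\left\{\frac{n(n-1)}{4(n+1)}-\frac{m_2(n-1)^2}{2(n-2)}\|\gamma\|^2\right\}.
\]
The remaining integral over $\gamma$ is Gaussian. Since $1+m_2(n-1)^2/(n-2)\le m_2n+2$, \eqref{eq:jac} and \eqref{eq:volE} give
\[
\vol\Kmn_d(\{F\})
\ge\vol\mathcal E_n\,\Big(\frac2\pi\Big)^{n(n-1)/2}e^{(n-2)/4}\left(\frac{2m_1}{\sqrt{m_2n+2}}\right)^n
\ge e^{-3/4-1/m_2}\,\kappa^n\Big(\frac2\pi\Big)^De^{d/4}\vol\mathcal E_d .
\]
Part (ii) now follows from the first relation in \eqref{eq:hansen}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary~\ref{cor:vol}:}]
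Combine $\mathcal G_d\subset\mathcal K_d$, Theorem~\ref{thm:vol}~(i) and \eqref{eq:hansen}.
\end{proof}

\end{document}
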